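# A sharp threshold for learning the clusters of hierarchical shot-noise Cox process mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical shot-noise Cox process (HSNCP) mixture of Carminati et al. (2025), an across-group cluster is a point of a latent mother process. The data see this process only through an infinite location-scale mixture of Gaussians. We ask whether unlimited data reveal the clusters, and show that the answer is decided by the small jumps of the mother process. Suppose that the expected number of jumps above $\varepsilon$ grows like $(\log 1/\varepsilon)^\beta$. If $\beta<2$, the weight, center and variance of every cluster are almost surely determined, even by one observation per group. If $\beta>2$, no cluster is determined, and the support of the limiting posterior contains every decomposition of the shared density into Gaussians. The main tool is a Turán-type inequality for sums of Gaussians whose logarithmic loss is almost linear in the number of terms.

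## 1 Introduction

When data come in related groups, one often wants clusters that cut across the groups. The hierarchical Dirichlet process (Teh et al., 2006) obtains them by making the group-specific mixing measures share their atoms. The HSNCP mixture of Carminati et al. (2025), which builds on Møller (2003) and Beraha et al. (2023), relaxes this requirement. A latent *mother* Poisson process supplies weighted points, and the atoms of each group scatter around them according to a kernel. A cluster consists of all observations that descend from one mother point. In the Gaussian specification, each mother point has its own center and variance.

The groups depend on the mother process only through the sum of the weighted kernels. This sum is an infinite location-scale Gaussian mixture, and such mixtures are not identifiable (Teicher, 1960), since a Gaussian is itself a mixture of narrower Gaussians. Different sets of clusters can therefore produce the same law for the data. The prior might nevertheless exclude all of them but one. *For which mother processes do unlimited data reveal the clusters, and what do the data rule out in the other cases?*

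The existing theory of mixing measures does not answer this question. Finite Gaussian mixtures are identifiable (Teicher, 1963), which gives almost sure posterior consistency through Doob's theorem (Miller, 2022). Nguyen (2013, 2016) studies infinite and hierarchical mixtures with identifiable kernels, and Bariletto et al. (2026) allow an unknown scale common to all components. Aragam et al. (2020) identify mixtures of mixtures under separation conditions, whereas the mother points are dense.

Closest to our setting, Le et al. (2026) trace non-identifiability to differential equations satisfied by the kernel, and Nguyen and Nguyen (2026) characterize the compact supports on which a location-scale Gaussian mixing measure is unique. Every mother process considered here has the whole half-plane as its support, so no support criterion can separate them. A closer analogy is with series of simple fractions $\sum_j c_j/(z-z_j)$, whose uniqueness depends on how fast the coefficients decay (Sibilev, 1995).

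We find a sharp threshold. Let the expected number of mother jumps above $\varepsilon$ grow like $(\log 1/\varepsilon)^\beta$. For $\beta<2$, the posterior of the normalized mother process converges to a point mass at the truth. For $\beta>2$, it has a limit that charges every neighborhood of every Gaussian decomposition of the shared density. The gamma and generalized gamma mother processes, both used by Carminati et al. (2025), lie on opposite sides of the threshold.

The exponent has a heuristic explanation. At precision $e^{-L}$, the heat equation allows one to isolate a band of variances of width about $1/L$, and this band carries about $L$ degrees of freedom. It contains about $L^{\beta-1}$ clusters of weight above $e^{-L}$. The two counts balance at $\beta=2$.

Section 2 recalls the model and fixes the assumptions. Section 3 states the results and specializes them to several priors, and Section 4 discusses their limits. All proofs are in the supplementary material.

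## 2 The HSNCP mixture and its clusters

### 2.1 The Gaussian HSNCP mixture

Let $\Theta=\mathbb R\times(0,\infty)$, with points $\tau=(\mu,v)$, and let $k(x,\tau)=\mathcal N(x\mid\mu,v)$. For a finite measure $\xi$ on $\Theta$, write $k\xi$ both for the function $x\mapsto\int k(x,\tau)\,\xi(d\tau)$ and for the measure with this density. Spaces of measures carry the weak topology.

Let $\rho$ and $\rho_0$ be Lévy densities on $(0,\infty)$ that have infinite integral and integrate $\min(1,s)$. The mother process $\Lambda=\sum_j\delta_{(\gamma_j,\tau_j)}$ is Poisson with mean measure $\nu_0=\rho_0(\gamma)\,d\gamma\,G_0(d\tau)$. We rank the jumps, $\gamma_1>\gamma_2>\cdots$, so that the $\tau_j=(\mu_j,v_j)$ are i.i.d. from $G_0$ and independent of the jumps. Put

$$M=\sum_j\gamma_j\delta_{\tau_j},\qquad Q=\frac{M}{M(\Theta)}=\sum_j w_j\delta_{\tau_j},\qquad \eta=kM. \tag{1}$$

Given $\Lambda$, the children $\tilde\mu_1,\tilde\mu_2,\dots$ are independent completely random measures with intensity $\rho(s)\,ds\,\eta(dx)$. Let $\tilde p_\ell$ be the normalization of $\tilde\mu_\ell$. The observations are conditionally independent, with

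$$Y_{\ell i}\mid\tilde p_\ell,\sigma_f^2\ \sim\ \tilde p_\ell*\mathcal N(0,\sigma_f^2).$$

The variance $\sigma_f^2>0$ has an arbitrary prior and is independent of the random measures. This includes the model in Section 4.1 of Carminati et al. (2025).

### 2.2 Clusters and Gaussian decompositions

The measure $Q$ describes the clusters at the population level. Given $\Lambda$, an observation falls in cluster $j$ with probability $w_j$, independently across groups. A child atom located at $x$ belongs to cluster $j$ with probability proportional to $w_jk(x,\tau_j)$.

The observations are conditionally independent of $\Lambda$ given $\eta$. The likelihood therefore cannot distinguish between the members of the closed set

$$\mathcal D(Q)=\{Q'\text{ a probability measure on }\Theta:\ kQ'=kQ\}.$$

This set always contains measures other than $Q$.

### 2.3 Sampling designs and assumptions

Fix an increasing sequence of finite sets of indices $(\ell,i)$ with infinite union. Thus some group grows without bound, or the number of groups does, or both. Let $\boldsymbol Y$ collect all the observations eventually made.

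By martingale convergence, the posterior law of $Q$ converges weakly, almost surely, to its conditional law $\Pi_\infty$ given $\boldsymbol Y$. As in Doob's theorem, "almost surely" refers to the joint law of parameters and data.

We use two assumptions.

**(G)** $G_0$ has a bounded, continuous and positive density on $\Theta$. Under $G_0$, the variable $v$ has a bounded density and $\mu^2/(1+v)$ has finite moments of all orders.

**(L)** $\rho_0$ is positive and continuously differentiable on $(0,1]$, and $\gamma\rho_0'(\gamma)/\rho_0(\gamma)$ is bounded there.

Assumption (G) holds for the product of a normal and an inverse gamma law used by Carminati et al. (2025). It also holds for the conjugate normal-inverse gamma law.

## 3 Large-sample properties of the HSNCP posterior

Let $\bar\rho_0(\varepsilon)=\int_\varepsilon^\infty\rho_0(\gamma)\,d\gamma$ be the expected number of mother jumps above $\varepsilon$. Define

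$$\underline\beta=\liminf_{\varepsilon\downarrow0}\frac{\log\bar\rho_0(\varepsilon)}{\log\log(1/\varepsilon)},\qquad \overline\beta=\limsup_{\varepsilon\downarrow0}\frac{\log\bar\rho_0(\varepsilon)}{\log\log(1/\varepsilon)}.$$

The following results hold for every child density $\rho$ and every sampling design.

### 3.1 Recovery below the threshold

**Theorem 3.1.** *Assume (G) and $\overline\beta<2$. Then the sequence $(w_j,\tau_j)_{j\ge1}$ is almost surely equal to a measurable function of $\boldsymbol Y$. In particular, $\Pi_\infty=\delta_Q$ almost surely.*

A single infinite group suffices, and so does one observation from each of infinitely many groups. Individual labels remain random because the kernels overlap. However, the posterior of the partition of any fixed finite set of observations has the same limit as if $Q$ were known.

### 3.2 The limiting posterior above the threshold

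**Theorem 3.2.** *Assume (G), (L) and $\underline\beta>2$. Then, almost surely:*

*(i) for every $j$, the law of $(w_j,\tau_j)$ under $\Pi_\infty$ is absolutely continuous on $(0,1)\times\Theta$;*

*(ii) the support of $\Pi_\infty$ contains $\mathcal D(Q)$, and it equals $\mathcal D(Q)$ if some group has infinitely many observations.*

By (i), no function of the data equals the weight, center or variance of any cluster with positive probability. Part (ii) shows that the remaining uncertainty is global: at the level of supports, the prior excludes nothing that the likelihood allows. For example, the posterior never rules out that all clusters are tiny and nearly all the mass is in narrow ones.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, almost surely, for every $\varepsilon>0$,*

$$\Pi_\infty\Big(w_1<\varepsilon,\ \sum_{j:\,v_j\ge\varepsilon}w_j<\varepsilon\Big)>0.$$

Given $Q$, two observations from different groups share a cluster with probability $\sum_jw_j^2\le w_1$. The limiting posterior of this probability thus has zero in its support, however large its true value.

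### 3.3 Examples

**Example 1** (Gamma processes). If $\rho_0(\gamma)=a_0\gamma^{-1}e^{-\gamma}$, then $\underline\beta=\overline\beta=1$. The clusters are recovered for every $a_0>0$.

**Example 2** (Generalized gamma and stable processes). If $\rho_0(\gamma)\propto\gamma^{-1-\sigma_0}e^{-\tau_0\gamma}$ with $0<\sigma_0<1$ and $\tau_0\ge0$, then (L) holds and $\underline\beta=\infty$. Theorem 3.2 applies. This includes the value $\sigma_0=0.1$ in the galaxy analysis of Carminati et al. (2025).

**Example 3** (Crossing the threshold). For $\beta>0$, let

$$\rho_0(\gamma)=a_0\gamma^{-1}\{\log(e+1/\gamma)\}^{\beta-1}e^{-\gamma}.$$

Then (L) holds and $\underline\beta=\overline\beta=\beta$. The weights satisfy $w_j=\exp(-j^{1/\beta+o(1)})$, so they always decay faster than any power of $j$. If some group is infinite, the support of $\Pi_\infty$ is $\{Q\}$ for $\beta<2$ and all of $\mathcal D(Q)$ for $\beta>2$.

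## 4 Discussion

Whether the largest cluster of an HSNCP mixture can be learned depends on the behavior of $\rho_0$ arbitrarily close to zero. Matching the prior correlation between groups does not control this property, since gamma and generalized gamma mothers can be tuned to the same correlation. If the clusters are to be interpreted, the results favor a mother process below the threshold. A kernel with known common variance also removes the difficulty, because $Q$ is then recovered from $kQ$ by deconvolution.

We do not settle the critical case $\beta=2$, or more generally the case $\underline\beta\le2\le\overline\beta$. The theorems concern univariate kernels and almost every truth drawn from the prior. They give no rates, and they do not measure the size of the effect in any particular dataset.

---

# Supplementary material

Section A.1 proves Theorem 3.1, Section A.2 proves Theorem 3.2, and Section A.3 proves Corollary 3.3. Constants $C$ may change from line to line.

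## A Proofs

### A.1 Proof of Theorem 3.1

We show that two typical mother processes with the same Gaussian mixture coincide. Nothing can be assumed about their relative position, so a point of one may be arbitrarily close to a point of the other. The first two lemmas give an inequality that tolerates such pairs.

Let $z_1,\dots,z_K$ be distinct complex numbers, each given one of two colors. Their *energy* is $\mathcal E=\sum|z_a-z_b|^{-2}$, summed over ordered pairs of distinct points of equal color. Let $d_a$ be the distance from $z_a$ to its second nearest neighbor, with $d_a=\infty$ if $K\le2$. Put $\omega_{ac}=1/\max(|z_a-z_c|,d_a)$. For distinct $a,b,c$ we then have

$$\max(|z_a-z_b|,|z_a-z_c|)\ge1/\omega_{ac}. \tag{A.1}$$

Define radii by

$$R_a^0=1,\qquad R_a^n=\min(R_a^{n-1},R_n^{n-1})-200\,\omega_{an}\quad(1\le n<a\le K). \tag{A.2}$$

**Lemma A.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $\mathcal E\le\varepsilon_0/\log^2(2K)$, then all $d_a\ge1$, and $z_1,\dots,z_{K-1}$ can be renumbered so that all $R_a^n\ge1/2$.*

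*Proof.* We may assume $K\ge3$. Any $m\ge3$ points contain at least $m^2/2-m\ge m^2/6$ ordered pairs of equal color. If the $i$th nearest neighbor of $z_a$, with $i\ge2$, is at distance $D$, it follows that $(i+1)^2/6\le4D^2\mathcal E$. Hence $d_a\ge1$ for small $\varepsilon_0$. Also $\omega_{ac}\le5\sqrt{\mathcal E}/i$ when $z_c$ is the $i$th nearest neighbor of $z_a$, for every $i\ge1$.

Tile the plane by half-open squares of side $D$, and call a square with its eight neighbors a block. If $\omega_{ac}\ge1/D$, the block centered at the square of $z_a$ contains $z_c$ and at least three points in all. Each point lies in nine blocks, and blocks have diameter below $5D$. So the number of such pairs $(a,c)$ is at most $54$ times the number of equal-color pairs at distance at most $5D$. Integrating this bound against $2D^{-3}dD$ gives the second of the estimates

$$\max_a\sum_{c\ne a}\omega_{ac}\le5\sqrt{\mathcal E}\,(1+\log K),\qquad\sum_{a\neq c}\omega_{ac}^2\le1350\,\mathcal E. \tag{A.3}$$

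Give the points other than $z_K$ independent uniform times $t_a\in(0,1)$, and set $t_K=1$. With $\kappa=1/800$, put

$$S_a(u)=\sum_{c:\ t_a-u\le t_c<t_a}\omega_{ac},\qquad H_a=\sup_{0\le u\le1}\{S_a(u)-\kappa u\}\ge0.$$

For $i_0=\lceil\log_2K\rceil$,

$$H_a\le S_a(2^{-i_0})+\sum_{0\le i<i_0}\big(S_a(2^{-i})-\kappa2^{-i-1}\big)_+.$$

Given $t_a$, the variable $S_a(2^{-i})$ has variance at most $2^{-i}\sum_c\omega_{ac}^2$. By (A.3), its mean is at most $\kappa2^{-i-2}$ when $\varepsilon_0$ is small. Using $(x-m)_+\le x^2/(4m)$ with $m=\kappa2^{-i-2}$, we get

$$\mathbb E\sum_aH_a\le\frac\kappa4+\frac{1350\,i_0\,\mathcal E}{\kappa}\le\kappa$$

for small $\varepsilon_0$.

Fix distinct times with $\sum_aH_a\le\kappa$, and number the points in order of time. Let $R_a=R_a^{a-1}$, the smallest of the $R_a^n$. Unrolling (A.2) gives $R_1=1$ and

$$R_a=\min_{n<a}\{R_n-200\,S_a(t_a-t_n)\}.$$

By induction, $R_a\ge1-200(\kappa t_a+\sum_{c\le a}H_c)\ge1/2$. ∎

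The next proof removes one term at a time by a first-order differential operator. This is the Darboux transformation (Crum, 1955), and a similar reduction underlies Nazarov's (1993) form of Turán's lemma. The weighted bounds on shrinking discs are modeled on the abstract Cauchy–Kovalevskaya theorem (Nishida, 1977). Here each term has its own radius.

**Lemma A.2.** *Let $f_1,\dots,f_K$ be holomorphic and zero-free on the unit disc $\mathbb D$, and put $y_a=f_a'/f_a$. Suppose that, for $a\ne b$, the function $y_a-y_b$ is zero-free and $|y_a'-y_b'|\le|y_a-y_b|$ on $\mathbb D$. Suppose also that the points $z_a=y_a(0)$ have a coloring with $\mathcal E\le\varepsilon_0/\log^2(2K)$. Then every $F=\sum_ac_af_a$ satisfies*

$$|c_K|\le\frac{(65K)^K}{\min(1,|z_1-z_K|,\dots,|z_{K-1}-z_K|)}\ \sup_{\mathbb D}\Big|\frac F{f_K}\Big|.$$

*Proof.* Dividing by $f_K$, we may assume $f_K=1$, so that $z_K=0$. Number the points as in Lemma A.1. Starting from $y_a^0=y_a$, define meromorphic functions

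$$y_{ab}^n=y_a^n-y_b^n,\qquad\lambda_{ab}^n=\frac{(y_{ab}^n)'}{y_{ab}^n},\qquad y_a^n=y_a^{n-1}+\lambda_{an}^{n-1}\quad(a>n).$$

We claim that for $n<a<b$, the function $y_{ab}^n$ is holomorphic and zero-free on $|s|<R_a^n$, and that with $u=R_a^n-|s|$,

$$|\lambda_{ab}^n(s)|\le u^{-1/2},\qquad\Big|\log\frac{|y_{ab}^n(s)|}{|z_a-z_b|}\Big|\le2-u^{1/2}. \tag{A.4}$$

For $n=0$, both left sides are at most $1$ by hypothesis, so the claim holds.

Assume the claim for $n-1$, and omit that superscript. We have $y_{ab}^n=y_{ab}(1+\Omega)$, where

$$\Omega=\frac{\lambda_{an}-\lambda_{bn}}{y_{ab}}=\frac{\lambda_{ab}-\lambda_{bn}}{y_{an}}.$$

The second form follows from the identity $y_{ab}+y_{bn}=y_{an}$ and its derivative.

Put $R=\min(R_a^{n-1},R_n^{n-1})$, $U=R-|s|$ and $\omega=\omega_{an}$. On $|s|<R$, the three pairs $(a,b)$, $(n,a)$ and $(n,b)$ satisfy (A.4) with $U$ in place of $u$. Taking the better of the two forms of $\Omega$ and using (A.1), we find

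$$|\Omega|\le2e^2\omega U^{-1/2}\le15\,\omega U^{-1/2}.$$

Cauchy's estimate on a circle of radius $U/2$ then gives $|\Omega'|\le43\,\omega U^{-3/2}$.

For $|s|<R_a^n$ we have $u=U-200\omega>0$ and $U\le1$, so $|\Omega|\le15\omega/U<1/2$. Thus $y_{ab}^n$ is holomorphic and zero-free there. By convexity of $u^{-1/2}$ and concavity of $u^{1/2}$,

$$|\lambda_{ab}^n|\le U^{-1/2}+86\,\omega U^{-3/2}\le u^{-1/2},$$

$$\Big|\log\frac{|y_{ab}^n|}{|z_a-z_b|}\Big|\le2-U^{1/2}+30\,\omega U^{-1/2}\le2-u^{1/2}.$$

This proves the claim.

The function $g_a^n=f_a\prod_{c\le n}y_{ac}^{c-1}$ has logarithmic derivative $y_a^n$. Hence $\partial-y_n^{n-1}$ sends $g_n^{n-1}$ to zero, and sends $g_a^{n-1}$ to $g_a^n$ for $a>n$. It follows that

$$(\partial-y_{K-1}^{K-2})\cdots(\partial-y_1^0)F=c_K\prod_{n<K}y_{Kn}^{n-1}.$$

At $s=0$, the right side has modulus at least $|c_K|\prod_{n<K}e^{-2}|z_n|$, by (A.4).

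The function $y_n^{n-1}=y_n+\sum_{c<n}\lambda_{cn}^{c-1}$ is holomorphic on $|s|<1/2$, and it is bounded by $e|z_n|+2K$ on $|s|\le1/4$. Apply Cauchy's estimate to each factor in turn, shrinking the radius by $1/(4K)$ each time. The left side at $0$ then has modulus at most $\prod_{n<K}(e|z_n|+6K)\sup|F|$. Therefore

$$|c_K|\le\prod_{n<K}\Big(e^3+\frac{6e^2K}{|z_n|}\Big)\sup|F|.$$

Since $d_K\ge1$, at most one of these $|z_n|$ is below $1$. The lemma follows. ∎

We now describe the typical mother processes. Fix $\alpha$ and $\theta$ with $\max(1,\overline\beta)<1/\alpha<\theta<2$, and put $N_n=\lceil2^{\theta n}\rceil$. For $v\ge0$, let $J_n(v)$ be the closed $9\cdot2^{-n}$-neighborhood of the half-open dyadic interval of length $2^{-n}$ containing $v$. Then $J_{n+1}(v)\subset J_n(v)$. Define

$$\Delta_n(\tau,\tau')=2^n|\mu-\mu'|+4^n|v-v'|,\qquad K_n(v)=\#\{j\le N_n:v_j\in J_n(v)\},$$

$$\mathcal E_n(v)=\sum_{\substack{i\ne j\le N_n\\ v_i,v_j\in J_n(v)}}\Delta_n(\tau_i,\tau_j)^{-\theta}.$$

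Call $n$ *good for $v$* if $\mathcal E_n(v)\le n^{-3}$. A sequence $(w_j,\tau_j)$ of distinct points, with positive weights summing to one, is *regular* if:

- **(R1)** $w_j\le e^{-j^\alpha}$ for large $j$, and $\mu_j^2/(1+v_j)=O(j^\varepsilon)$ for every $\varepsilon>0$.
- **(R2)** $\min_{i<j\le N}|v_i-v_j|\ge N^{-3}$ for large $N$.
- **(R3)** $K_n(v)=O(2^{(\theta-1)n})$ for every $v$.
- **(R4)** For every $j$, all large $n$ are good for $v_j$.
- **(R5)** For every $v$ and all large $n$, some integer in $[n,n^2]$ is good for $v$.

**Lemma A.3.** *The sequence in (1) is almost surely regular. The same holds after adding $\sigma_f^2$ to every $v_j$.*

*Proof.* We use only the density bounds and moment conditions in (G). These are preserved by a nonnegative shift of $v$, so the second claim follows by conditioning on $\sigma_f^2$.

The numbers $\bar\rho_0(\gamma_j)$ are the points of a unit-rate Poisson process, so $\bar\rho_0(\gamma_j)/j\to1$. Since $\overline\beta<1/\alpha$, this gives the first part of (R1). The second part follows from Markov's inequality and Borel–Cantelli. Property (R2) follows from Borel–Cantelli and the bound $\mathbb P(\min_{i<N}|v_i-v_N|<N^{-3})\le CN^{-2}$.

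Fix an integer $V$. Each $K_n(v)$ is binomial with mean $O(2^{(\theta-1)n})$. Chernoff's bound and a union bound over $V2^n$ intervals give a deterministic $C_1$ such that, almost surely,

$$\sup_{v<V}K_n(v)\le C_12^{(\theta-1)n}\quad\text{for all large }n. \tag{A.5}$$

This proves (R3).

Let $J$ be one of the intervals $J_n(\cdot)$, and let $\tau\in\mathbb R\times J$. Then

$$\int_{\mathbb R\times J}\Delta_n(\tau,\tau')^{-\theta}\,G_0(d\tau')\le C2^{-(1+\theta)n}. \tag{A.6}$$

To see this, substitute $v'-v=2^{-n}b$, so that $\Delta_n=2^n(|\mu-\mu'|+|b|)$ with $|b|\le19$. On $|\mu-\mu'|\le1$, use the bounded joint density and $\theta<2$. Elsewhere use $G_0(\mathbb R\times J)\le C2^{-n}$.

It follows that $\mathbb E\,\mathcal E_n(v)\le C2^{(\theta-2)n}$ for fixed $v$. Conditioning on $\tau_j$ gives the same bound for $\mathbb E\,\mathcal E_n(v_j)$. Markov's inequality and Borel–Cantelli yield (R4).

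For (R5), fix a large $n$. Call a dyadic interval $I\subset[0,V)$ of level $m\ge n$ *alive* if, for $v\in I$ and all $l\in[n,m]$,

$$\mathcal E_l(v)>l^{-3}\quad\text{and}\quad K_l(v)\le C_12^{(\theta-1)l}.$$

Write $\mathcal E_m(I)$ for the common value of $\mathcal E_m$ on $I$. Let $Z_m$ be the sum of $\mathcal E_m(I)$ over the alive intervals of level $m$.

Condition on $\tau_1,\dots,\tau_{N_m}$, and let $I'$ be one half of an alive interval $I$ of level $m$. Since $\Delta_{m+1}\ge2\Delta_m$, the pairs with both indices at most $N_m$ contribute at most $2^{-\theta}\mathcal E_m(I)$ to $\mathcal E_{m+1}(I')$. By (A.6), the other pairs have expected contribution at most

$$C\,2^{(\theta-1)m}N_{m+1}2^{-(1+\theta)m}\le C2^{(\theta-2)m}\le Cm^32^{(\theta-2)m}\,\mathcal E_m(I).$$

Every alive interval of level $m+1$ has an alive parent, so

$$\mathbb EZ_{m+1}\le\big(2^{1-\theta}+Cm^32^{(\theta-2)m}\big)\,\mathbb EZ_m\le c\,\mathbb EZ_m$$

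with a fixed $c<1$. Also $\mathbb EZ_n\le CV2^n$. The probability that some interval of level $n^2$ is alive is therefore at most $CVn^62^nc^{\,n^2-n}$, which is summable in $n$. Together with (A.5), this proves (R5) for all $v<V$ simultaneously. ∎

**Lemma A.4.** *If $Q$ and $Q'$ are given by regular sequences and $kQ=kQ'$, then $Q=Q'$.*

*Proof.* Suppose not. Then $Q$ has an atom $\tau_*=(\mu_*,v_*)$ with $c_*=Q\{\tau_*\}-Q'\{\tau_*\}>0$.

*Step 1: choice of scale.* Let $b(N)=\min\{|\tau_j'-\tau_*|:j\le N,\ \tau_j'\ne\tau_*\}$. Suppose $b(N)<N^{-4}$ for all large $N$. The minimizers for $N$ and $N+1$ are then within $2N^{-4}$ of each other, so they coincide by (R2). This makes $b$ eventually constant and positive, a contradiction. Hence $b(N)\ge N^{-4}$ for infinitely many $N$.

For such an $N$, put $n_0=\lfloor\frac12\sqrt{\log N}\rfloor$. By (R5), some $n\in[n_0,n_0^2]$ is good for $v_*$ in the sequence of $Q'$. It satisfies $N_n\le N$ and $\log N\le4(n+1)^2$. Using (R2) and (R4) for $Q$, we obtain arbitrarily large $n$ such that:

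- $n$ is good for $v_*$ in both sequences;
- every $\tau_j$ or $\tau_j'$ with $j\le N_n$, other than $\tau_*$, is at distance at least $e^{-16(n+1)^2}$ from $\tau_*$.

From now on $n\to\infty$ along these values.

*Step 2: localization in the variance.* Choose $\kappa>0$ with $1+2\kappa<\alpha\theta$, and use (R1) with $\varepsilon=\kappa/2$. For $x\in\mathbb C$ and $t\in\mathbb C\setminus[0,\infty)$, put

$$f_\tau(x,t)=(v-t)^{-1/2}\exp\frac{(x-\mu)^2}{2(t-v)}.$$

We claim that

$$\sum_jw_jf_{\tau_j}(x,t)=\sum_jw_j'f_{\tau_j'}(x,t). \tag{A.7}$$

For real $x$ and $t<0$, this is the equality $kQ=kQ'$ convolved with $\mathcal N(0,-t)$. Locally in $t$ we have $|t-v|\ge c(1+v)$, so both series converge locally uniformly by (R1). Analytic continuation proves (A.7).

Put $r=2^{-n}$ and $X=2^{\kappa n}$. Take $t=v_*+(1+\mathrm i)r$ and $x=X+s$ with $s\in\mathbb D$. Since $1/\{2(t-v_*)\}=(1-\mathrm i)/(4r)$ and $(x-\mu_*)^2=X^2(1+o(1))$, we have for large $n$

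$$|f_{\tau_*}|\ge\exp\{X^2/(5r)\}.$$

For all $v>0$ we have $|t-v|\ge r$ and $(1+v)/|t-v|\le C/r$. The $j$th point of either sequence therefore satisfies

$$|f_{\tau_j}|\le r^{-1/2}\exp\Big\{\frac{(X+1)^2}{|t-v_j|}+\frac{Cj^{\kappa/2}}r\Big\}.$$

If $j>N_n$, this is at most $\exp(Cj^{(1+2\kappa)/\theta})$. By (R1), these terms contribute $o(1)$ to (A.7). If $j\le N_n$ and $|v_j-v_*|>9r$, then $|t-v_j|\ge8r$ and $j^{\kappa/2}\le X$, so the bound is at most $\exp\{X^2/(7r)\}$.

Let $S$ be the set of points $\tau_j,\tau_j'$ with $j\le N_n$ whose variance is within $9r$ of $v_*$. Let $c_\tau$ be the mass at $\tau$ of $\sum_{j\le N_n}(w_j\delta_{\tau_j}-w_j'\delta_{\tau_j'})$, so that $c_{\tau_*}=c_*$ for large $n$. By (A.7), the function $F(s)=\sum_{\tau\in S}c_\tau f_\tau(X+s,t)$ satisfies

$$\sup_{\mathbb D}|F/f_{\tau_*}|\le3\exp\{-2X^2/(35r)\}. \tag{A.8}$$

*Step 3: application of Lemma A.2.* Relabel the $K$ points of $S$ as $\tau_a=(\mu_a,v_a)$, with $\tau_*$ last. For large $n$ they satisfy $|t-v_a|\le11r$ and $|\mu_a|\le X/2$. The logarithmic derivatives in $s$ are $y_a=(X+s-\mu_a)/(t-v_a)$. Thus

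$$y_a-y_b=\frac{A(s)}{(t-v_a)(t-v_b)},\qquad A(s)=(X+s-\mu_a)(v_a-v_b)-(t-v_a)(\mu_a-\mu_b).$$

Taking imaginary parts gives $|A(0)|\ge r|\mu_a-\mu_b|$. The triangle inequality then gives $\frac X2|v_a-v_b|\le12|A(0)|$. For $X\ge48$ it follows that

$$|A'|=|v_a-v_b|\le\tfrac12|A(0)|\le|A(s)|\ \text{ on }\mathbb D,\qquad|y_a(0)-y_b(0)|\ge\frac{\Delta_n(\tau_a,\tau_b)}{242}.$$

Give one color to the points of $S$ that are among the first $N_n$ points of $Q$, and the other color to the rest. Since $n$ is good in both sequences, pairs of equal color have $\Delta_n\ge1$, and hence $\Delta_n^{-2}\le\Delta_n^{-\theta}$. Therefore $\mathcal E\le2\cdot242^2n^{-3}$.

By (R3), $K=O(2^{(\theta-1)n})$, so $\log(2K)=O(n)$ and Lemma A.2 applies for large $n$. With Step 1 and (A.8), it gives

$$\log c_*\le O\big(n2^{(\theta-1)n}\big)+O(n^2)-\tfrac2{35}X^22^n.$$

Since $\theta<2$, the right side tends to $-\infty$. This contradicts $c_*>0$. ∎

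*Proof of Theorem 3.1.* We use the Lusin–Souslin theorem in the following form. If a Borel map $T$ between standard Borel spaces is injective on a Borel set carrying the law of $Z$, then $Z$ is almost surely a measurable function of $T(Z)$. By Lemmas A.3 and A.4, the ranked sequence $(w_j,\tau_j)$ is thus almost surely a function of $kQ$.

Suppose first that group $\ell$ is infinite. Its observations determine $\tilde p_\ell*\mathcal N(0,\sigma_f^2)$. The map $(p,\sigma^2)\mapsto p*\mathcal N(0,\sigma^2)$ is injective for discrete $p$. Indeed, by characteristic functions, two representations with $\sigma^2<\sigma'^2$ would force $p=p'*\mathcal N(0,\sigma'^2-\sigma^2)$, which is not discrete. So $\boldsymbol Y$ determines $\tilde p_\ell$. Given $\Lambda$, the infinitely many atoms of $\tilde p_\ell$, ranked by weight, are i.i.d. from $kQ$. Hence $\boldsymbol Y$ determines $kQ$. This last conclusion does not use $\overline\beta<2$.

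Otherwise, infinitely many groups are observed. Take one observation from each. Given $(\Lambda,\sigma_f^2)$, these are i.i.d. from $\sum_jw_j\mathcal N(\mu_j,v_j+\sigma_f^2)$. By Lemmas A.3 and A.4, they determine $(w_j,\mu_j,v_j+\sigma_f^2)_{j\ge1}$. Finally, $\sigma_f^2=\inf_j(v_j+\sigma_f^2)$ almost surely, because $G_0$ has a positive density. ∎

### A.2 Proof of Theorem 3.2

Call a smooth real function $h$ on $\Theta$ *caloric* if $\partial_vh=\frac12\partial_\mu^2h$. For bounded continuous $\varphi$, the function $h_\varphi(\tau)=\int\varphi(x)k(x,\tau)\,dx$ is bounded and caloric, and $\int h_\varphi\,d\xi=\int\varphi\,d(k\xi)$. We use the maximum principle, the interior derivative estimates and Harnack's inequality for the heat equation (Evans, 2010, Sections 2.3 and 7.1).

The first lemma shows that the mother points dominate all caloric functions, even with rapidly decaying weights. Its final iteration is a device of Domar (1957).

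**Lemma A.5.** *Let $0<\alpha<1/2$ and let $D\subset\Theta$ be compact. Let $\tau_1,\tau_2,\dots$ be i.i.d., with a density bounded away from zero on a compact neighborhood $D'\subset\Theta$ of $D$. Almost surely, there is $C<\infty$ such that every caloric $h$ satisfies*

$$\sup_D|h|\le C\sup_je^{-j^\alpha}|h(\tau_j)|.$$

*Proof.* Choose $\kappa>0$ with $2+3\kappa<1/\alpha$. For $L=2,4,8,\dots$, put $\delta=L^{-\kappa}$ and $N=\lfloor L^{1/\alpha}\rfloor$. Let $V_L$ be the span of the $40L$ functions

$$e^{-m^2\pi^2v/(8\delta^2)}\cos\frac{m\pi\mu}{2\delta},\qquad e^{-m^2\pi^2v/(8\delta^2)}\sin\frac{m\pi\mu}{2\delta},\qquad1\le m\le20L.$$

This space is translation invariant. Let $\mathcal C_L$ consist of the intersections of an open axis-parallel rectangle with a set $\{|P|>a\}$, where $P\in V_L$ and $a>0$.

*Step 1: the sample meets all large sets.* The sets $\{P>a\}$ have VC dimension at most $40L+1$, and rectangles have VC dimension $4$. By Sauer's lemma, $\mathcal C_L$ cuts out at most $\Gamma=(2N+1)^{80L+6}$ subsets of any $2N$ points.

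The $\varepsilon$-net theorem (Blumer et al., 1989) states that, for $N\ge8/\varepsilon$, an i.i.d. sample of size $N$ misses some member of probability above $\varepsilon$ with probability at most $2\Gamma\,2^{-\varepsilon N/2}$. Restricting to rational parameters avoids any measurability issue. If $\varepsilon$ is a fixed multiple of $\delta^3/L$, then $\varepsilon N\asymp L^{1/\alpha-1-3\kappa}$, which dominates $\log\Gamma=O(L\log L)$.

By Borel–Cantelli, the following holds almost surely for any fixed $c_1>0$ and all large $L$. Every member of $\mathcal C_L$ inside $D'$ of area at least $c_1\delta^3/L$ contains some $\tau_j$ with $j\le N$.

*Step 2: growth.* Let $h$ be caloric with $|h(\tau_j)|\le e^{j^\alpha}$ for all $j$. We claim the following for all large $L$, uniformly in $h$. If $|h(\mu,v)|\ge e^{2L}$ and the box $B=[\mu-\delta,\mu+\delta]\times[v-\delta^2,v]$ lies in $D'$, then $\sup_B|h|>e^{4L}$.

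Suppose instead that $|h|\le e^{4L}$ on $B$. Rescale $B$ parabolically to $[-1,1]\times[-1,0]$, with coordinates $(x,t)$, and put $s=1/(80L)$. Along a Brownian motion $W$, the process $h(x+W_u,t-u)$ is a martingale until it leaves the box. Moreover,

$$\mathbb P\Big(\max_{u\le2s}|W_u|\ge\tfrac12\Big)\le2e^{-5L}.$$

Let $|x|\le1/2$ and $-s\le t\le0$. By optional stopping, $h(x,t)$ is within $2e^{-L}$ of the solution with initial data $h(\cdot,-2s)$ and zero values at $x=\pm1$. That solution is

$$\sum_{m\ge1}a_me^{-m^2\pi^2(t+2s)/8}\sin m\phi,\qquad\phi=\frac{\pi(x+1)}2,\quad|a_m|\le2e^{4L}.$$

The terms with $m>20L$ sum in modulus to at most $2e^{4L}\sum_{m>20L}e^{-m/4}\le8e^{-L}$. So, for large $L$, some $P\in V_L$ satisfies $|h-P|\le1$ on $[-\frac12,\frac12]\times[-s,0]$.

Now start the martingale at $(0,0)$, and stop it at time $|t|$ or on reaching $x=\pm\frac12$. This gives

$$\sup_{|x|\le1/2}|P(x,t)|\ge e^{2L}-2\qquad(-s\le t\le0).$$

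For fixed $t$ we can write $P=\sin\phi\cdot p(\cos\phi)$, with $p$ a polynomial of degree below $20L$. On $|x|\le1/2$ we have $\sin\phi\ge2^{-1/2}$, and $x\mapsto\cos\phi$ is bi-Lipschitz.

Remez's inequality states that if a polynomial of degree at most $d$ is bounded by $a$ on an interval, outside a subset of relative measure $q<1$, then it is bounded by $a\{(1+\sqrt q)/(1-\sqrt q)\}^d$ on the whole interval. Hence $\{|x|<1/2:|P(x,t)|>e^L+1\}$ has length at least an absolute constant $c_0>0$, for each $t\in[-s,0]$.

In the original coordinates, we have found a member of $\mathcal C_L$ inside $D'$, of area at least $c_0\delta^3/(80L)$, on which $|h|>e^L$. By Step 1 it contains some $\tau_j$ with $j^\alpha\le L$. This contradiction proves the claim.

*Step 3: iteration.* Take $L_0$ so large that Step 2 holds for $L\ge L_0$ and the closed neighborhood of $D$ of radius $\sum_{i\ge0}2(2^iL_0)^{-\kappa}$ lies in $D'$. If $|h|\ge e^{2L_0}$ somewhere on $D$, then Step 2 with $L=L_0,2L_0,4L_0,\dots$ produces points of $D'$ at which $|h|$ tends to infinity. This is impossible on a compact set. So $\sup_D|h|\le e^{2L_0}$, and the lemma follows by homogeneity. ∎

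For a closed rectangle $E\subset\Theta$ with nonempty interior, let $\mathcal M(E)$ be the set of finite measures on $E$. The restrictions $M_E$ and $M_{E^c}$ of $M$ are independent. For a Borel set $A$ of measures on $\mathbb R$, put

$$\Phi_A^E(\xi)=\mathbb P(kM_{E^c}+k\xi\in A),\qquad\xi\in\mathcal M(E).$$

Thus $\Phi_A^E(M_E)=\mathbb P(\eta\in A\mid M_E)$.

The next lemma absorbs a change of $\xi$ into the jumps outside $E$. The duality it uses, between domination and series expansions, goes back to Bonsall (1986) and, for Gaussian kernels, to Ranošová (1994).

**Lemma A.6.** *Under the assumptions of Theorem 3.2, $\Phi_A^E$ is continuous on $\mathcal M(E)$, and the law of $M_E$ has full support in $\mathcal M(E)$.*

*Proof.* Within this proof, let $(\gamma_j,\tau_j)$ list only the points of $\Lambda$ with $\gamma_j\le1$ and $\tau_j\notin E$. Define $m_j$ by $\gamma_j\in(2^{-m_j-1},2^{-m_j}]$. List the points by nondecreasing $m_j$, in random order within each dyadic class. The $\tau_j$ are then i.i.d. from $G_0(\cdot\mid E^c)$.

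Condition on all the $(m_j,\tau_j)$ and on the points outside $E$ with jumps above $1$. The $\gamma_j$ are then independent, with densities proportional to $\rho_0$ on their dyadic intervals. By (L), the $j$th density, extended by zero, has total variation at most $C2^{m_j}$ as a function on $\mathbb R$. Consequently, replacing every $\gamma_j$ by $\gamma_j+2^{-m_j}a_j$ changes their joint law by at most $C\sum_j|a_j|$ in total variation distance.

Choose $\alpha$ with $2<1/\alpha<\underline\beta$. By the law of large numbers for Poisson counts, $\#\{j:m_j\le m\}\ge m^{1/\alpha}$ for large $m$. Hence $e^{-j^\alpha}\le C2^{-m_j}$, where from now on $C$ may depend on the conditioning.

Let $E'\subset\Theta$ be a closed rectangle containing $E$ in its interior. Lemma A.5 with $D=\partial E'$ and the maximum principle give

$$\sup_{E'}|h_\varphi|\le C\sup_j2^{-m_j}|h_\varphi(\tau_j)|.$$

By the interior estimates, the same bound holds for the Lipschitz constant of $h_\varphi$ on $E$. So for $\xi,\xi'\in\mathcal M(E)$, with $d_{\rm BL}$ the bounded Lipschitz distance,

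$$\Big|\int h_\varphi\,d(\xi-\xi')\Big|\le C\,d_{\rm BL}(\xi,\xi')\,\sup_j2^{-m_j}|h_\varphi(\tau_j)|.$$

The sequences $(2^{-m_j}h_\varphi(\tau_j))_j$ form a subspace of the space of null sequences, whose dual is $\ell^1$. By the Hahn–Banach theorem, there are numbers $a_j$ with

$$k\xi-k\xi'=\sum_j2^{-m_j}a_j\,k(\cdot,\tau_j),\qquad\sum_j|a_j|\le C\,d_{\rm BL}(\xi,\xi').$$

Passing from $\xi'$ to $\xi$ therefore has the same effect on $kM_{E^c}+k\xi'$ as shifting each $\gamma_j$ by $2^{-m_j}a_j$. So the conditional probability of $\{kM_{E^c}+k\xi\in A\}$ is almost surely a Lipschitz function of $\xi$. Dominated convergence gives the continuity of $\Phi_A^E$.

For the last claim, partition $E$ into small rectangles. Their masses under $M$ are independent. Each has support $[0,\infty)$, being a driftless sum of Poisson jumps with a Lévy density that is positive near zero. Every weak neighborhood in $\mathcal M(E)$ thus has positive probability. ∎

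The third lemma shows that a compact piece of any Gaussian decomposition can be reached by rearranging the mother measure inside a rectangle. Put $E_n=[-n,n]\times[1/n,n]$ for $n\ge2$.

**Lemma A.7.** *Let $M$ be a finite measure with support $\Theta$ such that $kM$ is continuous, and let $M'$ be a finite measure with $kM'=kM$ as measures. Let $\zeta=cM'_D$, with $0<c<1$ and $D\subset\Theta$ compact. Then for some $n$ there is $\xi\in\mathcal M(E_n)$ with $\xi\ge\zeta$ and $k\xi=kM_{E_n}$.*

*Proof.* For $E_n\supset D$, consider the functional

$$h\mapsto\int_{E_n}h\,dM-\int h\,d\zeta$$

on the restrictions of the functions $h_\varphi$ to $E_n$. This space contains the constants. If the functional is positive, the M. Riesz extension theorem represents it by some $\xi_0\in\mathcal M(E_n)$. Then $\xi=\zeta+\xi_0$ has the required properties.

Suppose it is positive for no such $n$. Then there are caloric functions $h_n$, nonnegative on $E_n$, with

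$$\int_{E_n}h_n\,dM<\int h_n\,d\zeta=1.$$

Given a compact set in $\Theta$, take a closed ball $B\subset\Theta$ lying at strictly larger variances. By Harnack's inequality, for large $n$ the function $h_n$ is bounded on the compact set by $C\inf_Bh_n\le C/M(B)$. So a subsequence converges locally uniformly to a caloric $h\ge0$. It satisfies $\int h\,d\zeta=1$ and, by Fatou's lemma, $\int h\,dM\le1$.

By Widder's (1944) theorem, every nonnegative caloric function on $\Theta$ has the form $h(\tau)=\int k(x,\tau)\,\vartheta(dx)$ for a nonnegative measure $\vartheta$. The function $kM'$ is lower semicontinuous and equals the continuous function $kM$ almost everywhere. Hence $kM'\le kM$ everywhere. Tonelli's theorem now gives

$$1=\int h\,d\zeta\le c\int kM'\,d\vartheta\le c\int kM\,d\vartheta=c\int h\,dM\le c,$$

a contradiction. ∎

*Proof of Theorem 3.2.* We first condition on $\eta$, and then pass to the data.

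*Absolute continuity given $\eta$.* Suppose $\mathbb P(\eta\in A)=0$. Then $\Phi_A^E(M_E)=0$ almost surely, so $\Phi_A^E\equiv0$ by Lemma A.6. For any $\gamma>0$ and $\tau\in\Theta$, choose $E$ containing $\tau$. We get

$$\mathbb P\big(\eta+\gamma k(\cdot,\tau)\in A\big)=\mathbb E\,\Phi_A^E(M_E+\gamma\delta_\tau)=0.$$

If $S$ is a null set for $\mathcal L(\eta)\otimes\nu_0$, the Mecke formula therefore gives

$$\mathbb E\sum_j\mathbb 1_S(\eta,\gamma_j,\tau_j)=\int\mathbb P\big((\eta+\gamma k(\cdot,\tau),\gamma,\tau)\in S\big)\,\nu_0(d\gamma,d\tau)=0.$$

So the conditional law of each $(\gamma_j,\tau_j)$ given $\eta$ is almost surely absolutely continuous. The same holds for $(w_j,\tau_j)$, since $w_j=\gamma_j/\eta(\mathbb R)$.

*Support given $\eta$.* Consider the sets

$$U=\Big\{M':\int\psi_i\,dM'>a_i,\ i=1,\dots,m\Big\},$$

with the $a_i$ rational and the $\psi_i$ taken from a countable, uniformly dense family of nonnegative, continuous, compactly supported functions on $\Theta$. These countably many sets are open and are preserved by adding a nonnegative measure. By the portmanteau theorem, they form a base for the weak topology on the measures of any given total mass.

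Fix $U$, and let $A$ be the set of values of $\eta$ at which $\mathbb P(M\in U\mid\eta)=0$. For $E=E_n$,

$$\mathbb E\big[\mathbb 1_U(M_E)\,\Phi_A^E(M_E)\big]\le\mathbb P(M\in U,\ \eta\in A)=0.$$

By Lemma A.6, $\Phi_A^E$ vanishes on all of $U\cap\mathcal M(E)$. Also, almost surely, $\Phi_A^E(M_E)=0$ implies $\eta\notin A$. Discard the exceptional events for all $U$ and $n$.

Almost surely $M$ has support $\Theta$. Moreover, (G) gives $\int v^{-1/2}\,dG_0<\infty$, so $\sum_j\gamma_jv_j^{-1/2}<\infty$ and $kM$ is continuous.

Suppose that $U$ contains some $M'$ with $kM'=\eta$. Then $cM'_D\in U$ for $c$ near $1$ and $D$ large. Lemma A.7 gives $n$ and $\xi\in U\cap\mathcal M(E_n)$ with $k\xi=kM_{E_n}$. Since $\Phi_A^{E_n}$ depends on its argument only through its Gaussian mixture,

$$\Phi_A^{E_n}(M_{E_n})=\Phi_A^{E_n}(\xi)=0.$$

Hence $\eta\notin A$, that is, $\mathbb P(M\in U\mid\eta)>0$. The conditional law of $M$ is carried by the closed set $\{M':kM'=\eta\}$, and we have shown that it has full support there. After normalization, the conditional law of $Q$ given $\eta$ has support $\mathcal D(Q)$.

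*Passage to the data.* By conditional independence,

$$\Pi_\infty(\cdot)=\mathbb E\big[\mathbb P(Q\in\cdot\mid\eta)\mid\boldsymbol Y\big].$$

Mixtures of absolutely continuous laws are absolutely continuous, which proves (i).

For any random variable $Z\ge0$, we have $\mathbb E[Z\mid\boldsymbol Y]>0$ almost surely on $\{Z>0\}$. Apply this to $Z=\mathbb P(Q\in O\mid\eta)$ for each $O$ in a countable base. It follows that the support of $\Pi_\infty$ contains $\mathcal D(Q)$. If some group is infinite, then $kQ$ is a function of $\boldsymbol Y$, as shown in the proof of Theorem 3.1. In that case $\Pi_\infty$ is carried by the closed set $\mathcal D(Q)$, which completes the proof of (ii). ∎

### A.3 Proof of Corollary 3.3

Put $s_j=\min(v_j,\varepsilon)/2$ and

$$Q'=\sum_jw_j\,\mathcal N(\mu_j,v_j-s_j)\otimes\delta_{s_j}.$$

Then $kQ'=kQ$. The measure $Q'$ has no atoms and gives no mass to $\{v\ge\varepsilon\}$. On probability measures, both the mass of the largest atom and the mass of a closed set are upper semicontinuous. The event in the corollary therefore defines an open neighborhood of $Q'\in\mathcal D(Q)$, and it has positive probability under $\Pi_\infty$ by Theorem 3.2(ii). ∎
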